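# The Exact Optimal Simple Regret of Noisy Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-two expected improvement (TTEI) is asymptotically optimal for finitely many independent arms when suitably tuned. We ask what plays its role in Bayesian optimization proper, where the objective is a Gaussian process on a cube. For the squared exponential prior in any dimension, we prove that the smallest expected simple regret attainable with $n$ noisy measurements is
$$(1+o(1))\,\frac{\sigma^2\Lambda}{2}\,\frac{(\log n)^2}{n\log\log n}.$$
Here $\sigma^2$ is the noise variance and $\Lambda$ is the total density at zero of the maximizer's Lagrange multipliers. We also find the optimal regret at almost every individual objective, together with explicit sampling proportions that attain it. A new top-two rule is optimal in both senses, whereas EI and TTEI cannot improve on the rate $n^{-1/2}$ by more than logarithmic factors. For Matérn priors of smoothness $\nu>2$, the optimal expected regret is asymptotic to a constant times $n^{-1+1/\nu}$, and we identify the constant.

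## 1 Introduction

Bayesian optimization has a precise goal. Given a prior on the objective and a budget of noisy measurements, one should minimize the expected shortfall of the point finally recommended. The dynamic program that does this is intractable, so heuristics such as expected improvement (EI) [7] are used instead. To judge these heuristics, one needs to know the value of that program.

Qin, Klabjan and Russo [12] gave a sharp analysis for finitely many independent arms. Building on Russo [14], they modified EI so that its sampling proportions converge to optimal ones. Their modification, TTEI, was designed with correlated priors and large sets of arms in mind. They expected it to push measurements away from the estimated optimum, into regions that EI neglects.

We determine the optimal performance and optimal proportions in that setting. Measurements should indeed be pushed away from the optimum, but much farther than TTEI pushes them. Our optimal rule typically spends almost its whole budget at points *already known to be suboptimal*, because these reveal the slope at the estimated optimum most accurately.

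**Further related literature.** The best bounds on expected simple regret that we know of in this model have order $n^{-1/2}$ up to logarithms. They come from analyses of cumulative regret [19, 6, 20], for which that order is tight [15, 20]. Worst-case bounds over a ball of the reproducing kernel Hilbert space [16] concern a different, harder problem. With finitely many arms the Bayes simple regret has order $1/n$ and is caused by near ties [9].

Rates faster than $n^{-1/2}$ are classical for strongly concave objectives, and the exponent $1-1/\nu$ is that of Polyak and Tsybakov [11]. Belitser, Ghosal and van Zanten [2] attain the corresponding estimation rate near a well-separated maximum by a preliminary survey followed by a local design. We borrow this two-stage structure. These works give rates over smoothness classes. They do not give exact constants or lower bounds under a given prior, and they do not treat the nearly tied or degenerate maxima that enter an expectation over the prior.

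Our design combines Elfving's allocation principle [5], the interpolation formula of Riesz [13], and simultaneous sign perturbations as in Spall [18]. The conflict between small cumulative regret and accurate optimization, which underlies Theorem 1, appears in [10, 17]. Zheng [20] bounds the expected number of near-optimal cells. Lemma 10 uses a finer count, of the cells away from the maximizer.

### 1.1 Main Contributions

**Theoretical:** Our main result, Theorem 3, evaluates the Bayes-optimal simple regret under the squared exponential prior up to a factor $1+o(1)$. Theorem 2 does the same at almost every objective. The two answers have different orders, because the expectation is dominated by rare maximizers near the boundary. Theorem 4 evaluates the Bayes-optimal regret under Matérn priors. All lower bounds hold for arbitrary adaptive algorithms.

**Algorithmic:** We give one rule that attains the bounds of Theorems 2 and 3 without knowing the length scales or the noise variance. Theorem 1 shows that EI and TTEI fall short of it by a polynomial factor, for every value of the tuning parameter.

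## 2 Problem Formulation

Let $X=[-1,1]^d$. An algorithm with budget $n$ chooses $x_1,\dots,x_n\in X$ sequentially and observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. It then recommends a point $\hat x\in X$. It may randomize and may depend on $n$. Its simple regret is $r_n=\max_X f-f(\hat x)$. All selections are taken to be measurable.

**Prior and Posterior Distributions.** The objective $f$ is a centered Gaussian process. Unless a Matérn prior is specified, its covariance is the squared exponential kernel
$$k(x,z)=\exp\Big(-\sum_i (x_i-z_i)^2/(2\ell_i^2)\Big).$$
Let $\mathcal H$ be its reproducing kernel Hilbert space. After $t$ adaptive measurements the posterior is Gaussian. We denote its mean, standard deviation and expectation by $\mu_t$, $\sigma_t$ and $\mathbb E_t$. For a linear functional $L$,
$$\operatorname{Var}_t(Lf)=\sup_{g\in\mathcal H}\Big\{2Lg-\|g\|_{\mathcal H}^2-\sigma^{-2}\sum_{j\le t}g(x_j)^2\Big\}.\tag{1}$$

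The *free coordinates* of a point $x$ are $J(x)=\{i:|x_i|<1\}$. We write $\nabla_J$ and $\nabla_J^2$ for the gradient and Hessian in the coordinates $J$. A function $g$ is *$\delta$-regular at $x$* if, with $J=J(x)$,
$$-\nabla_J^2g(x)\succeq\delta I,\qquad |x_i|\le1-\delta\ \ (i\in J),\qquad|\partial_ig(x)|\ge\delta\ \ (i\notin J).$$
Almost surely $f$ has a unique maximizer $x^*$ and is $\delta$-regular there for some $\delta>0$ (Appendix C).

**Two notions of asymptotic optimality.** The first concerns the regret $\mathbb E[r_n\mid f]$ at a fixed objective. The second concerns the Bayes regret $\mathbb E[r_n]$, whose infimum over algorithms with budget $n$ we denote by $\mathcal B_n^*$. We write $a_n\sim b_n$ when $a_n/b_n\to1$.

## 3 Sampling Rules

**Top-Two Expected Improvement.** On a continuous domain, the rule of [12] computes
$$x_t^{(1)}\in\arg\max_x\mathbb E_t\big(f(x)-\max\mu_t\big)^+,\qquad x_t^{(2)}\in\arg\max_x\mathbb E_t\big(f(x)-f(x_t^{(1)})\big)^+.$$
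It measures the first point with probability $\beta$ and the second otherwise. The choice $\beta=1$ is EI.

**Theorem 1.** *Let $\beta\in(0,1]$, and let $\mathcal B_t$ be the Bayes regret of TTEI after $t$ measurements under the best recommendation. There is $c>0$ such that for all large $n$,*
$$\frac1n\sum_{t=0}^{n-1}\mathcal B_t\ \ge\ \frac{c}{\sqrt n\,(\log n)^{1+d/2}}.$$

The reason is that both candidates are plausible maximizers. They crowd around $x^*$, where measurements say little about the slope.

**Estimating a Linear Functional.** Set
$$m=\frac{\log n}{\log\log n},\qquad q=\big\lceil m\big(1+(\log\log n)^{-1/2}\big)\big\rceil.$$
Let $\mathcal P_q$ be the space of polynomials of total degree at most $q$, with the supremum norm on $X$, and let $Q$ be its dimension. The unit ball of its dual is the convex hull of the signed point evaluations. By Carathéodory's theorem, every linear functional on $\mathcal P_q$ therefore has the form
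$$Lp=\sum_{j\le Q+1}a_jp(z_j),\qquad\sum_j|a_j|=\|L\|.$$
To *estimate $L$ with budget $N$*, measure each $z_j$ exactly $\lceil N|a_j|/\|L\|\rceil$ times and substitute the sample means for the values $p(z_j)$. Given $f$ and the past, the estimate is normal with mean $\sum_ja_jf(z_j)$ and variance at most $\sigma^2\|L\|^2/N$.

**Top-Two Slope Sampling (TTSS).** Put
$$\delta=e^{-\sqrt{\log n}},\qquad\rho=\delta^2,\qquad\eta=(\log n)^{2d+6}/\sqrt n,\qquad N=n-2n/\log n.$$

1. *Survey.* Estimate each of the $Q$ coefficients in the tensor Chebyshev basis of $\mathcal P_q$ with budget $n/(Q\log n)$. Let $\tilde f$ be the resulting polynomial.
2. *Top two.* The leader $y$ maximizes $\tilde f$ on $X$. The challenger $y'$ maximizes $\tilde f$ on $\{z\in X:|z-y|\ge\rho\}$.
3. *Decision.*
   - **(a)** If $\tilde f(y)-\tilde f(y')\le3\eta$, estimate $p\mapsto p(y)-p(y')$ with budget $N$ and recommend the point that appears better.
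   - **(b)** Otherwise, if $\tilde f$ is not $\delta$-regular at $y$, recommend $y$.
   - **(c)** Otherwise, let $J=J(y)$ and $\tilde H=-\nabla_J^2\tilde f(y)$. Compute the estimate $\hat g$ of $\nabla_Jf(y)$ described in Section 4. Add $\tilde H^{-1}\hat g$ to the free coordinates of $y$, project onto $X$, and recommend the result.

Rounding costs only polylogarithmically many measurements, so TTSS respects the budget for large $n$.

## 4 Asymptotically Optimal Proportions

For $i\in J$ write $y_i=\cos\theta_i$ with $\theta_i\in(0,\pi)$, and let $\tilde D=\operatorname{diag}(1/\sin\theta_i)$. For a sign vector $s\in\{\pm1\}^J$, let $z_s(t)$ be the point obtained from $y$ by replacing each free coordinate with $\cos(\theta_i-s_it)$.

If $p\in\mathcal P_q$, then $p(z_s(t))$ is a trigonometric polynomial of degree at most $q$. Riesz's formula [13] for its derivative at zero reads
$$L_sp:=s^\top\tilde D^{-1}\nabla_Jp(y)=\sum_{j=1}^{2q}\frac{(-1)^{j+1}}{4q\sin^2(t_j/2)}\,p(z_s(t_j)),\qquad t_j=\frac{(2j-1)\pi}{2q}.\tag{2}$$
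The absolute values of these weights sum to $q$.

For a probability vector $w$ on $\{\pm1\}^J$ and a positive definite matrix $A$, define
$$C_w=\sum_sw_s\,ss^\top,\qquad\gamma(A)=\min_w\operatorname{tr}(AC_w^{-1}).$$
TTSS takes the $w$ that attains $\gamma(\tilde D\tilde H^{-1}\tilde D)$. It estimates each $L_s$ through (2) with budget $Nw_s$, and sets
$$\hat g=\tilde DC_w^{-1}\sum_sw_s\,s\,\hat L_s.$$
Thus the point $z_s(t_j)$ receives the proportion $w_s/(4q^2\sin^2(t_j/2))$ of the effort. For fixed $j$ this is asymptotic to $4w_s/(\pi^2(2j-1)^2)$.

There is one exception. If $1-y_i^2<q^{-2}$ for some $i\in J$, TTSS instead estimates each free partial derivative with budget $N/d$.

### 4.1 Problem Complexity Measure

Now let $J=J(x^*)$, $H=-\nabla_J^2f(x^*)$ and $D=\operatorname{diag}\big((1-x_i^{*2})^{-1/2}\big)_{i\in J}$. Define
$$\Gamma(f)=\frac{\sigma^2}{2}\,\gamma(DH^{-1}D),$$
with $\Gamma(f)=0$ if $x^*$ is a vertex. For an interior maximizer in dimension one, $\Gamma(f)=\sigma^2/\big(2|f''(x^*)|(1-x^{*2})\big)$.

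The mean of $\Gamma(f)$ is infinite. Its divergence is governed by
$$\Lambda=\lim_{u\downarrow0}\frac1u\sum_{i=1}^d\mathbb P\big(0<|\partial_if(x^*)|\le u\big).$$
Lemma 7 shows that this limit exists and lies in $(0,\infty)$. In dimension one,
$$\Lambda=\ell_1\sqrt{2/\pi}\;\mathbb P\big(f(1)=\max f\mid f'(1)=0\big).$$

## 5 Optimality Results

### 5.1 Optimal Regret at Almost Every Objective

**Theorem 2.** *Under TTSS, for almost every $f$,*
$$\limsup_{n\to\infty}\frac n{m^2}\,\mathbb E[r_n\mid f]\le\Gamma(f).$$
*Under any sequence of algorithms, for every Borel set $S\subseteq C(X)$,*
$$\liminf_{n\to\infty}\frac n{m^2}\,\mathbb E[r_n;\,f\in S]\ge\mathbb E[\Gamma(f);\,f\in S].$$
*In particular, no sequence of algorithms has $\limsup_n nm^{-2}\,\mathbb E[r_n\mid f]<\Gamma(f)$ on a set of positive prior probability.*

### 5.2 Optimal Bayes Regret

**Theorem 3.** *For every dimension, all length scales and every $\sigma>0$,*
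$$\mathcal B_n^*\sim\frac{\sigma^2\Lambda}{2}\,\frac{(\log n)^2}{n\log\log n},$$
*and the Bayes regret of TTSS is $(1+o(1))\mathcal B_n^*$.*

This exceeds the order in Theorem 2 by a factor $\log\log n$. Maximizers at each dyadic distance from the boundary, down to about $m^{-2}$, contribute asymptotically equal amounts. Near ties contribute only $O(m^2/n)$.

### 5.3 Matérn Priors

Let $f$ now have unit variance and spectral density $c_0(\ell^{-2}+|\zeta|^2)^{-\nu-d/2}$. Let $\mathcal K$ be the tangent cone of $X$ at $x^*$. Define
$$\Gamma_\nu(f)=\frac12\inf_b\Big\{c_0\int_{\mathbb R^d}\frac{|\,\mathrm iH^{-1/2}\zeta_J-\hat b(\zeta)|^2}{|\zeta|^{2\nu+d}}\,d\zeta+\sigma^2\|b\|^2\Big\}.$$
The infimum is over finite $\mathbb R^J$-valued measures $b$ on $\mathcal K$. Here $\|b\|$ is the total variation for the Euclidean norm, and $\hat b(\zeta)=\int e^{\mathrm i\zeta\cdot u}\,b(du)$.

**Theorem 4.** *For every $\nu>2$ and every dimension, $0<\mathbb E\,\Gamma_\nu(f)<\infty$ and*
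$$\mathcal B_n^*\sim\mathbb E[\Gamma_\nu(f)]\;n^{-1+1/\nu}.$$

For the common choice $\nu=5/2$, the rate is $n^{-3/5}$.

## 6 Conclusion and Extensions

For these priors, optimal Bayesian optimization reduces to first order to the design of an experiment for the slope at the maximizer. Finding the right peak takes a vanishing share of the budget. The results are asymptotic. For the squared exponential prior the error terms decay slowly, and we make no claim about moderate budgets. We leave open the exact asymptotics for $\nu\le2$, and whether a one-step acquisition function can attain our constants.

## A Outline

1. Appendix B fixes notation.
2. Appendix C contains lemmas that hold for both priors.
3. Appendix D contains lemmas for the squared exponential prior.
4. Appendix E proves Theorems 2 and 3.
5. Appendices F and G prove Theorems 4 and 1.

## B Notation

Constants $c,C>0$ do not depend on $n$ and may change from line to line. Write $\Delta(z)=f(x^*)-f(z)$ and $|v|_A^2=v^\top Av$. Faces of $X$ are relatively open, and they include the interior and the vertices. An empty matrix has determinant one, and its inverse has norm zero.

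For the squared exponential prior put $\omega(z)=\exp(-\sum_iz_i^2/(2\ell_i^2))$ and $\alpha=1$. Expanding the kernel shows that the functions $z^\kappa\omega$, indexed by multi-indices $\kappa$, are orthogonal in $\mathcal H$ with squared norms $\kappa!\,\ell^{2\kappa}$.

For a Matérn prior put $\omega=1$ and $\alpha=\min\{1,(\nu-2)/2\}$. Here $\mathcal H$ is the Sobolev space of order $\nu+d/2$, and the sample paths lie in the Hölder space $C^s$ for every $s<\nu$.

In both cases $p\omega\in\mathcal H$ for every polynomial $p$. Also, $M=1+\|f\|_{C^{2,\alpha}}$ has Gaussian tails by Fernique's theorem. We use the Cameron–Martin theorem, and the fact that the support of a centered Gaussian measure contains its Cameron–Martin space [3].

For $y\in X$ and a positive definite matrix $A$ indexed by $J(y)$, define
$$V_N(y,A)=\min_{x_1,\dots,x_N}\tfrac12\operatorname{tr}\big(A^{-1}\operatorname{Cov}_N(\nabla_{J(y)}f(y))\big).$$
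By (1), this also lower bounds the same trace for every adaptively chosen design of size $N$.

## C Preliminaries

### C.1 Geometry of the Maximizer

Suppose $g$ satisfies the first-order conditions for a maximum on $X$ at $x$. Let $J\supseteq J(x)$ and $M\ge\|g\|_{C^{2,\alpha}}$. Taylor's theorem gives, for $x+u\in X$,
$$g(x)-g(x+u)\ge\sum_{i\notin J}\big(|\partial_ig(x)|-2M|u|\big)|u_i|-\tfrac12u_J^\top\nabla_J^2g(x)u_J-M|u|^{2+\alpha}.\tag{3}$$

A continuous Gaussian process on $X$ whose increments have positive variance has almost surely a unique maximizer [8, Lemma 2.6]. Since $\mathcal H$ contains every $p\omega$, this applies to $f$. It also applies to $f$ conditioned on partial derivatives at one point.

Let $F$ be a face with free coordinates $J$. Let $f^x$ be $f$ conditioned on $\nabla_Jf(x)=0$, and let $c_J$ be the density of $\nabla_Jf(x)$ at zero. The weighted Kac–Rice formula [1, Theorems 6.2 and 6.4] gives, for Borel $\Xi\ge0$,
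$$\mathbb E[\Xi(x^*,f);\,x^*\in F]=c_J\int_F\mathbb E\big[\Xi(x,f^x)\,|\det\nabla_J^2f^x(x)|;\ x\text{ maximizes }f^x\big]\,dx.\tag{4}$$
The cited theorems concern bounded continuous weights. They identify two finite measures, so they extend to Borel weights.

They also require that $\nabla_Jf$ almost surely have no degenerate zero in $F$. Such a zero would force $r^{-|J|}\operatorname{vol}\{x\in F:|\nabla_Jf(x)|\le r\}\to\infty$ as $r\to0$. This quantity has bounded mean, so Fatou's lemma excludes that possibility.

**Lemma 1.** *For all $r,t>0$ and all Borel $\varphi\ge0$:*

1. $\mathbb P\big(\exists z:\ r\le|z-x^*|\le2r,\ \Delta(z)\le tr^2\big)\le Ct(t+r^\alpha)$.
2. $\mathbb P(\|H^{-1}\|>1/t)\le Ct^2$, *and* $\mathbb P(f\text{ is not }t\text{-regular at }x^*)\le Ct$.
3. $\mathbb E[\|H^{-1}\|\varphi(x^*)]\le C\sum_F\int_F\varphi$.

*Proof.* For part 1, apply (4) and fix $F$ and $x$. In this proof $M$ and $H$ refer to $f^x$ at $x$.

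Let $\psi$ be $|z-x|^2\omega(z)$ normalized in $\mathcal H$. Let $\chi_i$ be the normalized representer of $g\mapsto\partial_ig(x)$. These functions are orthonormal, so
$$f^x=g_0+\sum_{i\notin J}\xi_i\chi_i-\xi_0\psi,$$
where the $\xi$'s are independent standard normals, independent of $g_0$. The moments of $M_0=1+\|g_0\|_{C^{2,\alpha}}$ are bounded uniformly in $x$.

Suppose $x$ maximizes $f^x$ and a point $z$ as in part 1 exists. Then
$$\inf_{z'\ne x}\frac{f^x(x)-f^x(z')}{\psi(z')}\in[0,Ct].$$
This infimum is $\xi_0$ plus a function of the other variables. Given those variables, $\xi_0$ is therefore confined to an interval of length $Ct$.

Suppose also that $|\partial_if^x(x)|\ge5Mr$ for all $i\notin J$. Let $\lambda$ be the smallest eigenvalue of $H$, with $\lambda=1$ if $J$ is empty. Then (3) gives $tr^2\ge\lambda r^2/2-8Mr^{2+\alpha}$. Hence $|\det H|\le CM^{d+1}(t+r^\alpha)$. If the supposition fails, then $|\xi_i|\le CMr$ for some $i\notin J$, and we use $|\det H|\le M^d$.

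On the shell $j-1\le|\xi|<j$ we have $M\le CjM_0$, and the density of $\xi$ is at most $e^{-(j-1)^2/2}$. Given $g_0$, the first case occupies volume at most $Cj^dt$ of this shell. The second occupies at most $Cj^dM_0rt$. Summing over $j$ and averaging over $g_0$ proves part 1.

If $H$ has an eigenvalue below $t$, the event in part 1 holds for all small $r$. Fatou's lemma then gives the first bound of part 2. The other two regularity conditions fail with probability at most $Ct$ by (4), since the gradient and Hessian at a fixed point are independent. Part 3 follows from (4) and $\|H^{-1}\|\,|\det H|\le M^{d-1}$. ∎

By part 2, $\mathbb E[\|H^{-1}\|;\mathcal E]\le C\sqrt{\mathbb P(\mathcal E)}$ for every event $\mathcal E$. By regularity, (3) and compactness, almost every $f$ has a constant $c_f>0$ with
$$\Delta(z)\ge c_f|z-x^*|^2\quad\text{for all }z\in X.\tag{5}$$

To control the regret on exceptional events, define
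$$\Psi(s,a)=\sup\big\{s\min(a,|z-x^*|):\ z\in X,\ \Delta(z)\le s\min(a,|z-x^*|)\big\}.$$

**Lemma 2.** *For all $s,a>0$ and every event $\mathcal E$, $\ \mathbb E[\Psi(s,a);\mathcal E]\le Cs^2\big(\sqrt{\mathbb P(\mathcal E)}+a^\alpha\big)$.*

*Proof.* For dyadic $r$ put $u_r=s\min(a,2r)$. Split according to $r\le|z-x^*|\le2r$, and apply Lemma 1 with $t=u_r/r^2$. The expectation is at most
$$C\sum_rsr\min\{\mathbb P(\mathcal E),s^2/r^2\}+C\sum_ru_r^2r^{\alpha-2}.$$
The terms of the first sum decay geometrically on both sides of $r=s/\sqrt{\mathbb P(\mathcal E)}$. Those of the second decay geometrically on both sides of $r=a$. ∎

### C.2 From Slope Error to Regret

**Lemma 3.** *Let $y$ be a local maximizer on $X$ of a $C^2$ function $\tilde f$. Suppose*
$$|y-x^*|\le\rho,\qquad|\nabla(f-\tilde f)(y)|\le\eta,\qquad\|\nabla^2(f-\tilde f)(y)\|\le\eta'.$$
*Suppose that these parameters, together with $\delta\le1$ and $\tau$, depend on $n$ in such a way that*
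$$\eta+\eta'+M\rho^\alpha=o(\delta),\qquad e:=2\eta\delta^{-3/2}\big(\eta'+M(2\eta/\delta)^\alpha\big)=o(\sqrt\tau).$$
*Then the following hold for large $n$.*

1. *If $f$ is $2\delta$-regular at $x^*$, then $\tilde f$ is $\delta$-regular at $y$.*
2. *If $\tilde f$ is $\delta$-regular at $y$, then $y$ and $x^*$ lie in the same face and $|y-x^*|\le2\eta/\delta$. Put $\tilde H=-\nabla_J^2\tilde f(y)$ and $\bar x=y_J+\tilde H^{-1}\nabla_Jf(y)$. Every $z\in X$ with $|z-y|\le\rho$ satisfies*
$$\Delta(z)\ge(1-o(1))\tfrac12|z_J-\bar x|_{\tilde H}^2-o(\tau).$$
*If $z$ also lies in that face, then $\Delta(z)\le(1+o(1))\tfrac12|z_J-\bar x|^2_{\tilde H}+o(\tau)$.*

*Proof.* The points $y$ and $x^*$ differ by $o(\delta)$. So do the gradients and Hessians of $\tilde f$ at $y$ and of $f$ at $x^*$. At a local maximizer, a nonzero partial derivative forces its coordinate to be $\pm1$. Under either regularity hypothesis the two points therefore share a face, and part 1 follows.

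For part 2, we have $\nabla_Jf(y)=\bar H(x^*-y)_J$, where $\bar H$ is the average of $-\nabla_J^2f$ along the segment. Moreover
$$\|\bar H-\tilde H\|\le\eta'+M|x^*-y|^\alpha=o(\delta).$$
Since $|\nabla_Jf(y)|\le\eta$, this gives $|y-x^*|\le2\eta/\delta$. It then gives $|\bar x-x_J^*|_{\tilde H}\le e$.

For $i\notin J$ we have $|\partial_if(x^*)|\ge\delta/2$. Thus (3) yields $\Delta(z)\ge(1-o(1))\frac12|z_J-x_J^*|_{\tilde H}^2$. Within the face, Taylor's theorem gives the matching upper bound. The triangle inequality and $e^2=o(\tau)$ finish the proof. ∎

The next lemma is the source of our lower bounds. Take any algorithm with budget $n$. On the same $f$, with fresh noise, run a first stage of $o(n)$ measurements. It produces $\tilde f$, $y$ and an observable event $G$ on which $\tilde f$ is $\delta$-regular at $y$. Let $\mathcal G$ be generated by both histories and the recommendation. Let $n'\sim n$ bound the total number of measurements.

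**Lemma 4.** *Let $E$ be an event. Suppose that on $G\cap E$, Lemma 3 applies and every $z$ with $\Delta(z)\le n^{-1/2}$ lies within $\rho$ of $y$. Let $v$ be $\mathcal G$-measurable, with $0\le v\le V_{n'}(y,\tilde H)\mathbf 1_G$ and $\sup v=o(n^{-1/2})$. For each fixed $K\ge1$ there is a random variable $W_K\in[0,K]$ with $\mathbb E[W_K\mid\mathcal G]\ge1-3/K$ such that*
$$r_n\ge(1-o(1))\,vW_K-o(\tau)\quad\text{on }E.$$

*Proof.* Where $v=0$, take $W_K=1$. Elsewhere let $U=\frac12|\hat x_J-\bar x|^2_{\tilde H}$. Given $\mathcal G$, this is the squared norm of a Gaussian vector. Its conditional mean $u$ is at least the trace of that vector's covariance, so $u\ge V_{n'}(y,\tilde H)\ge v$. Its conditional second moment is at most $3u^2$. Hence $W_K=\min(U/u,K)$ has conditional mean at least $1-3/K$.

If $r_n\le n^{-1/2}$, the claim follows from Lemma 3 and $U\ge vW_K$. Otherwise it follows from $Kv\le n^{-1/2}$. ∎

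## D Results Specific to the Squared Exponential Prior

Let $f_q$ be the Taylor polynomial of $f$ of degree $q$ at the origin. Let $G$ be the event that TTSS reaches case (c). On $G$, put $\tilde\Gamma=\frac{\sigma^2}2\gamma(\tilde D\tilde H^{-1}\tilde D)$. We use Markov's polynomial inequality $\|\partial_ip\|_\infty\le q^2\|p\|_\infty$ for $p\in\mathcal P_q$ [4].

### D.1 Accuracy of the Survey

**Lemma 5.** *There is an event $E=E_1\cap E_2$ with the following properties.*

1. *$E_1$ depends only on $f$, $\mathbb P(E_1^c)=O(n^{-9})$, and $\mathbb P(E_2^c\mid f)=O(n^{-9})$ uniformly in $f$.*
2. *On $E$, we have $M\le\log n$, $\|f-f_q\|_{C^2}\le\delta/\sqrt n$ and $\|f-\tilde f\|_{C^2}\le\eta$.*
3. *On $E$ outside case (a), every $z$ with $\Delta(z)\le\eta$ lies within $\rho$ of $y$, and Lemma 3 applies with $\eta'=\eta$ and $\tau=1/n$.*
4. *$\mathbb P(G^c)\le C\delta$, and $\tilde\Gamma=(1+o(1))\Gamma(f)$ uniformly on $G\cap E$.*

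*Proof.* The paths of $f$ are entire, and $\operatorname{Var}\partial^\kappa f(0)\le C^{|\kappa|}\kappa!$. Summing the tail of the Taylor series bounds the $L^p$ norm of $\|f-f_q\|_{C^2}$ by $\sqrt p\,C^q/\sqrt{q!}$. The choice of $q$ gives
$$\log(q!/C^{2q})\ge\log n+\frac{\log n}{2\sqrt{\log\log n}}$$
for large $n$. Taking $p=9\log n$ shows that the first two bounds in part 2 fail with probability $O(n^{-9})$. Let $E_1$ be the event that they hold.

Each Chebyshev coefficient is a functional of norm at most $2^d$. Let $E_2$ be the event that the noise in every estimated coefficient is at most $C\sqrt{Q/n}\,\log n$. Each basis polynomial has $C^2$ norm at most $Cq^4$. On $E$ we therefore have
$$\|\tilde f-f_q\|_{C^2}\le CQ^{3/2}q^4\log n/\sqrt n\le\eta/2.$$
This proves parts 1 and 2.

Outside case (a), $|z-y|\ge\rho$ implies $f(z)\le\tilde f(y')+\eta<f(y)-\eta$. The conditions of Lemma 3 hold because $\rho\log n=o(\delta)$ and $e=n^{-1+o(1)}$. This proves part 3.

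In case (a), on $E$, both $\Delta(y)$ and $\Delta(y')$ are at most $5\eta$. One of the two points is at least $\rho/2$ from $x^*$. By Lemma 1 this has probability at most $n^{-1/2+o(1)}$. In case (b), on $E$, Lemma 3 shows that $f$ is not $2\delta$-regular at $x^*$. Thus $\mathbb P(G^c)\le C\delta$.

Finally, on $G\cap E$ the matrices $\tilde D\tilde H^{-1}\tilde D$ and $DH^{-1}D$ differ by at most $n^{-1/2+o(1)}$. The second is at least $I/\log n$. Since $\gamma$ is monotone and homogeneous, part 4 follows. ∎

### D.2 Three-Way Ties

**Lemma 6.** *The probability that $M\le\log n$ and that three points at mutual distances at least $\rho$ all satisfy $\Delta\le5\eta$ is at most $n^{-1+o(1)}$.*

*Proof.* Take a product grid of mesh $a\asymp\sqrt\eta$ that contains the vertices. Let $\Delta(z)\le5\eta$. If $|z_i|\le1-a$, moving coordinate $i$ by $\pm a$ shows that $|\partial_if(z)|\le CMa$. Otherwise, moving it inward shows that the outward derivative is at least $-CMa$.

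Round coordinates of the first kind to the grid, and those of the second kind to the nearer of $\pm1$. The resulting grid point has $\Delta\le CM\eta$. Its free partial derivatives are at most $CMa$ in absolute value. After rounding, the three points $z_1,z_2,z_3$ are still $\rho/2$ apart.

Consider functions $l(z)|z-z_2|^2|z-z_3|^2\omega(z)$ with $l$ affine, and their analogues for the other two points. Their sums interpolate any unit vector of values and gradients at the three points, with $\mathcal H$-norm at most $C\rho^{-C}=n^{o(1)}$. The covariance matrix of these values and gradients is therefore at least $n^{-o(1)}I$.

Suppose the three points have $j$ free coordinates in total. The event constrains $j$ derivatives and two differences of values, so it has probability at most $n^{o(1)}a^j\eta^2$. There are at most $Ca^{-j}$ such grid triples. A union bound completes the proof. ∎

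### D.3 The Boundary Layer

Let $\mathcal L(\epsilon)$ be the event that $1-x_i^{*2}\ge\epsilon$ for all $i\in J(x^*)$.

**Lemma 7.** *The limit $\Lambda$ exists in $(0,\infty)$, and $\mathbb E[\Gamma(f);\mathcal L(\epsilon)]\sim\frac{\sigma^2\Lambda}4\log(1/\epsilon)$ as $\epsilon\downarrow0$.*

*Proof.* Fix a face $F$ with free coordinates $I$, an index $i\notin I$ and a point $x\in F$. Put $I'=I\cup\{i\}$. For $a,v\in[0,1]$, let $x^a=x-ax_ie_i$. Let $f_{a,v}$ be $f$ conditioned on $\nabla_If(x^a)=0$ and $x_i\partial_if(x^a)=v$. Realize these processes by Gaussian regression, so that $f_{a,v}\to f_{0,0}$ in $C^3$ as $(a,v)\to0$. Define the bounded function
$$\lambda_i(x,a,v)=c_{I'}\,\mathbb E\big[|\det\nabla_I^2f_{a,v}(x^a)|;\ x^a\text{ maximizes }f_{a,v}\big].$$

We first show that $\lambda_i(x,a,v)\to\lambda_i(x,0,0)$ along each of the two axes. If $x$ does not maximize $f_{0,0}$, then $x^a$ does not maximize $f_{a,v}$ for small $(a,v)$.

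Suppose instead that $x$ maximizes $f_{0,0}$. Almost surely it is then the only maximizer, the partial derivatives outside $I'$ are nonzero, and $-\nabla_{I'}^2f_{0,0}(x)$ is nonsingular. The quadratic form of this matrix is nonnegative on a half-space, so the matrix is positive definite. Apply (3) with $J=I'$. For small $(a,v)$ with $av=0$, it shows that $x^a$ maximizes $f_{a,v}$ on a fixed neighborhood of $x$. Uniform convergence handles the rest of $X$. Dominated convergence proves the claim.

By (4),
$$\mathbb P\big(x^*\in F,\ 0<|\partial_if(x^*)|\le u\big)=\int_F\int_0^ue^{-\ell_i^2v^2/2}\lambda_i(x,0,v)\,dv\,dx.$$
Hence $\Lambda=\sum_F\sum_{i\notin I}\int_F\lambda_i(x,0,0)\,dx<\infty$.

For positivity, let $x$ be a vertex and take
$$g(z)=-\omega(z)\Big[(z_i-x_i)^2+\sum_{j\ne i}(1-x_jz_j)\Big].$$
This function lies in the Cameron–Martin space of $f_{0,0}$. By the preceding argument, every function close to $g$ in $C^3$ whose $i$th partial derivative vanishes at $x$ is maximized at $x$. Thus $\lambda_i(x,0,0)>0$.

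Next, $\max_iA_{ii}\le\gamma(A)\le\operatorname{tr}A$. The upper bound uses the uniform $w$. The lower bound holds because $(C_w)_{ii}=1$ implies $C_w^{-1}\succeq e_ie_i^\top$. For $A=DH^{-1}D$, it follows that
$$0\le\operatorname{tr}A-\gamma(A)\le\|H^{-1}\|\sum_{i\ne j}D_{ii}D_{jj}.$$
The right side has finite mean by Lemma 1, so we may replace $\gamma$ by the trace.

Apply (4), using that $(H^{-1})_{ii}\det H$ is a principal minor. Split each face on which $i$ is free according to the sign of coordinate $i$. This gives
$$\mathbb E[\operatorname{tr}A;\mathcal L(\epsilon)]=\sum_F\sum_{i\notin I}\int_F\int_0^1\frac{\lambda_i(x,a,0)}{a(2-a)}\,\mathbf 1\big\{1-(x_j^a)^2\ge\epsilon\ \ \forall j\in I'\big\}\,da\,dx.$$
Divided by $\log(1/\epsilon)$, the inner integral is bounded and tends to $\lambda_i(x,0,0)/2$. Multiplying by $\sigma^2/2$ proves the lemma. ∎

### D.4 No Design Estimates the Slope Better

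**Lemma 8.** *Let $n'\sim n$. Uniformly over $\tilde H\succ0$ and over points $y$ with $1-y_i^2\ge m^{-2}\log m$ for all $i\in J=J(y)$,*
$$V_{n'}(y,\tilde H)\ge(1-o(1))\,\frac{\sigma^2m^2}{2n}\,\gamma(\tilde D\tilde H^{-1}\tilde D).$$

*Proof.* Fix a small $\epsilon>0$ and let $p=\lfloor(1-\epsilon)m\rfloor$. Fix $i\in J$. By symmetry assume $y_i=\cos\theta\ge0$. The Chebyshev polynomial $T_p$ has a zero $\cos\theta'$ with $\theta\le\theta'\le\theta+\pi/p$. Put
$$\lambda=\frac{1+\cos\theta'}{1+\cos\theta}\in[1-\pi/p,\,1],\qquad P_i(u)=T_p\big(\lambda(1+u)-1\big).$$
Then $|P_i|\le1$ on $[-1,1]$ and $P_i(y_i)=0$. Since $p\sin\theta\to\infty$,
$$|P_i'(y_i)|=\lambda p/\sin\theta'\ge(1-o(1))\,p\,\tilde D_{ii}.$$

Choose a fixed polynomial $P_0$ with $1-\epsilon\le P_0\omega\le1$ on $X$. Let $g_i$ be $P_i(z_i)P_0(z)\omega(z)$ times a constant in $[-1,1]$, chosen so that
$$\nabla g_i(y)=(1-3\epsilon)\,m\,\tilde D_{ii}\,e_i.$$
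Then $|g_i|\le1$. The coefficients of $P_i$ are at most $C^p$, so $\|g_i\|_{\mathcal H}^2\le C^p\,p!=n^{1-\epsilon+o(1)}$.

Write $g=(g_i)_{i\in J}$. Any $u\in[-1,1]^J$ is the mean of a random sign vector $s$, and then $uu^\top\preceq\mathbb E\,ss^\top$. The identity matrix is $C_w$ for the uniform $w$. Hence for every design of size $n'$ there is a $w$, with $C_w$ invertible, such that
$$\big(\langle g_i,g_j\rangle_{\mathcal H}\big)_{i,j}+\sigma^{-2}\sum_tg(x_t)g(x_t)^\top\preceq(1+\epsilon)\,\sigma^{-2}n\,C_w.$$
Restricting the supremum in (1) to the span of the $g_i$ now gives
$$\operatorname{Cov}_{n'}(\nabla_Jf(y))\succeq\frac{(1-3\epsilon)^2}{1+\epsilon}\,\frac{\sigma^2m^2}n\,\tilde DC_w^{-1}\tilde D.$$
Take the trace against $\tilde H^{-1}/2$ and let $\epsilon\downarrow0$. ∎

## E Proofs of Theorems 2 and 3

### E.1 Upper Bounds

Since $r_n\le2M$, the event $E^c$ contributes $o(1/n)$ to the Bayes regret. We work on $E$ and consider the cases in turn.

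**Case (c), with design (2).** Condition on $f$ and the survey. As an estimate of $s^\top\tilde D^{-1}\nabla_Jf(y)$, each $\hat L_s$ has bias at most $Cq\delta/\sqrt n$ and variance at most $\sigma^2q^2/(Nw_s)$. These estimates are independent. Applying Cauchy–Schwarz to the biases, we find that the second moment matrix of $\hat g-\nabla_Jf(y)$ is at most
$$\Big(\frac{\sigma^2q^2}N+\frac{Cq^2\delta^2}n\Big)\tilde DC_w^{-1}\tilde D.$$
Hence $\frac12|\hat g-\nabla_Jf(y)|^2_{\tilde H^{-1}}$ has mean at most $(1+o(1))\tilde\Gamma m^2/n$.

Since $\tilde\Gamma\le C\delta^{-2}$, this mean is at most $n^{-1+o(1)}$. By Gaussian tails, the step $\tilde H^{-1}\hat g$ is shorter than $\rho$ except with probability $O(n^{-9})$. Such a step stays in the face. Lemmas 3 and 5 give
$$\mathbb E[r_n\mid f,\text{survey}]\le(1+o(1))\,\Gamma(f)\,m^2/n+o(1/n).\tag{6}$$
In this case $\mathcal L(q^{-2}/2)$ holds. By Lemma 7, the contribution to the Bayes regret is at most
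$$(1+o(1))\,\frac{\sigma^2\Lambda}2\,\frac{m^2\log m}n\ \sim\ \frac{\sigma^2\Lambda}2\,\frac{(\log n)^2}{n\log\log n}.\tag{7}$$

**Case (c), with the exceptional design.** Each partial derivative is a functional of norm at most $q^2$. The same argument bounds the conditional regret by $C\|H^{-1}\|q^4/n+o(1/n)$. Some free coordinate satisfies $1-x_i^{*2}\le2q^{-2}$. By part 3 of Lemma 1, the contribution is $O(m^2/n)$.

**Case (b).** Here $|y-x^*|\le\rho$ and $\tilde f(y)\ge\tilde f(x^*)$. Thus $\Delta(y)\le\eta|y-x^*|\le\Psi(\eta,\rho)$. By Lemma 2, the contribution is at most $C\eta^2(\sqrt\delta+\rho)=o(1/n)$.

**Case (a).** Here $r_n\le5\eta$. By Lemma 6, the event that $x^*,y,y'$ are mutually at least $\rho$ apart contributes at most $n^{-3/2+o(1)}$.

Outside that event, put $y^\circ=y$ if $|y-x^*|<\rho$, and $y^\circ=y'$ otherwise. Either way $|y^\circ-x^*|\le\rho$ and $\tilde f(y^\circ)\ge\tilde f(x^*)$. Therefore
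$$\Delta(y^\circ)\le\eta|y^\circ-x^*|\le\Psi(\eta,\rho).$$
The difference functional has norm at most $\min(2,\sqrt d\,q^2|y-y'|)$. Its estimate of $f(y)-f(y')$ therefore has error at most $s\min(q^{-2},|y-y'|)$. Here $s=C(1+|Z|)q^2/\sqrt n$, and $Z$ is a standard normal independent of $f$ and the survey. It follows that
$$\Delta(\hat x)\le\Delta(y^\circ)+s\min(q^{-2},|\hat x-y^\circ|)\le(1+s/\eta)\Psi(\eta,\rho)+s\min(q^{-2},|\hat x-x^*|).$$
Considering which of the last two terms is larger gives
$$r_n\le2(1+s/\eta)\Psi(\eta,\rho)+\Psi(2s,q^{-2}).$$
Condition on $Z$ and apply Lemma 2 with $\mathcal E=G^c$. The contribution is at most
$$o(1/n)+C\,\frac{q^4}n\big(\sqrt\delta+q^{-2}\big)=O(m^2/n).$$

All contributions other than (7) are of smaller order. This proves the upper bound in Theorem 3.

For Theorem 2, the Borel–Cantelli lemma shows that almost every $f$ belongs to $E_1$ for all large $n$. Fix such an $f$ that is also regular at $x^*$ and satisfies (5). For large $n$, on $E_2$, inequality (5) rules out case (a). Lemma 3 then rules out case (b) and the exceptional design. The upper bound in Theorem 2 follows from (6).

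### E.2 Lower Bounds

Apply Lemma 4, with the survey of TTSS as the first stage. Let $G'$ be the event that $G$ holds and $y$ satisfies the condition of Lemma 8. For fixed $\epsilon>0$ and large $n$, that lemma allows
$$v=(1-\epsilon)\,\tilde\Gamma\,\frac{m^2}n\,\mathbf 1_{G'}\le n^{-1+o(1)}.$$
Since $\mathbb P(E^c)=O(n^{-9})$, we obtain $\mathbb E\,r_n\ge(1-3/K-o(1))\,\mathbb E\,v-o(1/n)$. By Lemmas 3 and 5,
$$\mathbb E[\tilde\Gamma;G']\ge(1-o(1))\,\mathbb E\big[\Gamma(f);\ \mathcal L(2m^{-2}\log m)\cap G\cap E\big].$$
On $\mathcal L(2m^{-2}\log m)$ we have $\Gamma(f)\le Cm^2\|H^{-1}\|$. Removing the restriction to $G\cap E$ therefore changes the last expectation by at most $Cm^2\sqrt\delta=o(1)$. By Lemma 7, that expectation is asymptotic to $\frac12\sigma^2\Lambda\log m$. Letting $K\to\infty$ and $\epsilon\downarrow0$ proves Theorem 3.

For Theorem 2, replace $v$ by $\min(v,Km^2/n)$. Then $nv/m^2$ is bounded and converges in probability to $\min((1-\epsilon)\Gamma(f),K)$.

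We also have $\|\tilde f-f\|_\infty\to0$ in probability. Approximating $\mathbf 1_S$ in $L^1$ by bounded continuous functions shows that $\mathbb P(f\in S\mid\mathcal G)\to\mathbf 1_S(f)$ in $L^1$. Multiply the inequality of Lemma 4 by $\mathbf 1_S(f)$, replace this indicator by its conditional probability, and condition on $\mathcal G$. This gives
$$\liminf_n\frac n{m^2}\mathbb E[r_n;f\in S]\ge(1-3/K)\,\mathbb E\big[\min((1-\epsilon)\Gamma(f),K);\,f\in S\big].$$
Let $K\to\infty$ and $\epsilon\downarrow0$.

For the last assertion of Theorem 2, let $S$ consist of those $f$ with $\Gamma(f)\le K$ and $nm^{-2}\mathbb E[r_n\mid f]\le\Gamma(f)-1/K$ for all $n\ge K$. The bound just proved forces $S$ to be null for every integer $K$. ∎

## F Proof of Theorem 4

In this appendix the prior is Matérn with $\nu>2$.

### F.1 The Limiting Design Problem

**Lemma 9.** *We have $V_N(y,A)\le C\|A^{-1}\|N^{-1+1/\nu}$ for all $y$ and $A$. If $y_N\to x^*$ within the face of $x^*$ and $A_N\to H$, then*
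$$N^{1-1/\nu}V_N(y_N,A_N)\to\Gamma_\nu(f).$$
*Moreover $\Gamma_\nu(f)\le C\|H^{-1}\|$, and $\Gamma_\nu(f)>0$ unless $x^*$ is a vertex.*

*Proof.* By monotonicity and homogeneity we may take $A_N=H$. Put $h=N^{-1/(2\nu)}$. Associate with a measure $b$ the distribution $T\varphi=H^{-1/2}\nabla_J\varphi(0)-\int\varphi\,db$, and define
$$\|T\|_h^2=c_0\int|\hat T(\zeta)|^2\big(h^2\ell^{-2}+|\zeta|^2\big)^{-\nu-d/2}d\zeta\le\|T\|_0^2.$$
Thus $2\Gamma_\nu=\inf_b\{\|T\|_0^2+\sigma^2\|b\|^2\}$. Let $a$ be the image of $b/h$ under $u\mapsto y+hu$. A change of variables gives
$$\mathbb E\Big|H^{-1/2}\nabla_Jf(y)-\int f\,da\Big|^2+\frac{\sigma^2\|a\|^2}N=N^{-1+1/\nu}\big(\|T\|_h^2+\sigma^2\|b\|^2\big).\tag{8}$$

*Uniform bound and positivity.* Take a cube of side $h$ in $X$ that contains $y$. Estimate the slope by differentiating a polynomial interpolant of degree $\lfloor\nu\rfloor$ at fixed rescaled nodes, with equal replication. Then
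$$\|b\|\le C\|H^{-1/2}\|,\qquad|\hat T(\zeta)|\le C\|H^{-1/2}\|\min\big(|\zeta|^{\lfloor\nu\rfloor+1},|\zeta|\big).$$
This holds for any positive definite matrix in place of $H$, and it proves both upper bounds. For positivity, take $\varphi\in C_c^\infty$ with $\nabla_J\varphi(0)\ne0$. Every $b$ satisfies $|H^{-1/2}\nabla_J\varphi(0)|\le C_\varphi(\|T\|_0+\|b\|)$.

*Lower limit.* For a fixed design, the posterior mean of $H^{-1/2}\nabla_Jf(y_N)$ is linear in the observations, with vector weights $a_j$. Since $\sum_j|a_j|^2\ge(\sum_j|a_j|)^2/N$, its mean square error is at least (8) for some measure $b_N$ on $\mathcal K$.

For optimal designs the $b_N$ are bounded in total variation. Along a subsequence attaining the lower limit, we may assume they converge vaguely to a measure $b$ on $\mathcal K$. Their Fourier transforms then converge weakly in $L^2$ on compact annuli, where the weights converge uniformly. Lower semicontinuity of both norms gives $\liminf N^{1-1/\nu}V_N\ge\Gamma_\nu$.

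*Upper limit.* Fix $b$ with $\|T\|_0<\infty$. Take a smooth function $0\le\chi\le1$ that equals one near zero and is supported in a small ball. Put $\chi_h(u)=\chi(hu)$. For large $N$, the measure $a$ associated with $\chi_hb$ is supported in $X$. The associated distribution is $\chi_hT$.

Multiplication by $\chi$ is bounded on the Sobolev space of order $-\nu-d/2$. By dilation, multiplication by $\chi_h$ is bounded for $\|\cdot\|_h$, uniformly in $h$. So if $\hat\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, then
$$\|(1-\chi_h)T\|_h\le C\|T-\varphi\|_0+Ch^{-\nu-d/2}\|(1-\chi_h)\varphi\|_{L^2}.$$
The last term tends to zero because $\varphi$ is a Schwartz function. Such $\varphi$ are dense for $\|\cdot\|_0$. Hence $\limsup_{h\to0}\|\chi_hT\|_h\le\|T\|_0$.

It remains to turn $a$ into a design. Spend $o(N)$ measurements on a grid, so that the posterior mean $\mu$ satisfies $\sup_z\mathbb E(f-\mu)(z)^2\to0$. Draw the remaining $N'\sim N$ points $Z_j$ independently from $|a|/\|a\|$, and call the observations $Y_j$. Use the estimator
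$$H^{-1/2}\nabla_J\mu(y_N)+\frac{\|a\|}{N'}\sum_j\frac{da}{d|a|}(Z_j)\big(Y_j-\mu(Z_j)\big).$$
Condition on $f$ and $\mu$. The error of the conditional mean is the functional in the first term of (8), applied to $f-\mu$. Its mean square is at most that term. The conditional variance has mean at most $(\sigma^2+o(1))\|a\|^2/N'$. Some realization of the $Z_j$ does at least as well as the average. Taking the infimum over $b$ completes the proof. ∎

By Lemma 1, $\mathbb E\,\Gamma_\nu<\infty$. The mean is positive because functions uniformly close to $-|z|^2$ have interior maximizers.

### F.2 Finding the Peak

From now on $h=n^{-1/(2\nu)}$ and $\tau=n^{-1+1/\nu}=h^{2\nu-2}$. For $\lfloor n/\log n\rfloor$ rounds, measure a maximizer of $\mu_t+(\log n)\sigma_t$, as in GP-UCB [19]. Call $\sigma_t(x_{t+1})$ the *width* of a round. Let $x_0$ be the point measured in a round of smallest width, and put $\mathcal M=\{|x_0-x^*|>h/4\}$.

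**Lemma 10.** *For small $\epsilon>0$ and $u=n^{-1/2+\epsilon}$, we have $\mathbb E[\Delta(x_0)+u;\mathcal M]=o(\tau)$. In particular $\mathbb P(\mathcal M)\le n^{-1/2+1/\nu}$ for large $n$.*

*Proof.* Except with probability $O(n^{-9})$, we have $|f-\mu_t|\le(\log n)\sigma_t$ on $X$ for all $t\le n$. To see this, take a union bound with multiplier $\frac12\log n$ on a grid of mesh $n^{-2}$. It extends to $X$ because $\sigma_t$ is $C$-Lipschitz, $\sigma_t\ge c/\sqrt n$ by (1), and $f-\mu_t$ has Lipschitz constant at most $M+\mathbb E_tM$. The last quantity is at most $\sqrt n$ with the required probability. On this event, a round of width $v$ measures a point with $\Delta\le2v\log n$.

*Rounds in one cell.* Fix $s<\nu$ and a cube of side $r$. Consider $k=\lceil r^{-2s}\rceil$ rounds that measure points $z_1,\dots,z_k$ of the cube, in this order. Let $\phi$ be the vector of rescaled monomials of degree at most $\nu$, and put $A_j=I+\sum_{l<j}\phi(z_l)\phi(z_l)^\top$.

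On the cube, any $g$ with $\|g\|_{\mathcal H}\le1$ is within $Cr^s$ of some $\theta^\top\phi$ with $|\theta|\le C$. If also $\sum_{l<j}g(z_l)^2\le\sigma^2$, then $|\theta|_{A_j}\le C$. By (1), the $j$th width is at most $Cr^s+C|\phi(z_j)|_{A_j^{-1}}$. Telescoping $\log\det A_j$ gives
$$\sum_{j\le k}|\phi(z_j)|^2_{A_j^{-1}}\le C\log(1+k).$$
So one of the widths is at most $Cr^s\sqrt{\log(1+k)}$.

Take $r^s=v/\log n$ and let $s$ approach $\nu$. Uniformly in $v\in[1/n,1]$, a cube of side $v^{1/\nu}$ hosts at most $v^{-2}n^{o(1)}$ rounds of width at least $v$.

*Number of cells.* Partition $X$ into cubes of side $r\asymp v^{1/\nu}$. Call a cube *active* if it contains a point with $\Delta\le4v\log n$. Let $\mathcal N_v$ be the number of active cubes. Put $a=4v\log n/r^2$ and $R=\sqrt{d+1}\,r$.

For a cube with center $z$, let $x_z$ maximize $f-a|\cdot-z|^2$. If the cube is active, or if $|x^*-z|\le R$, then $|x_z-z|\le R$. By the Cameron–Martin theorem,
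$$\begin{aligned}\mathbb P(\text{active},\ |x^*-z|>R)&\le\mathbb P(|x_z-z|\le R)-\mathbb P(|x^*-z|\le R)\\&\le\mathbb E\big[e^{aZ}-1;\ |x^*-z|\le R\big].\end{aligned}$$
One variable $Z\ge0$ with Gaussian tails serves for all $z$, because the functions $|\cdot-z|^2$ form a bounded set in a finite-dimensional subspace of $\mathcal H$.

Summing over cubes gives $\mathbb E(\mathcal N_v-C)^+\le Ca$ when $a\le1$. When $a>1$, there are only $n^{o(1)}$ cubes. In both cases
$$\mathbb E(\mathcal N_v-C)^+\le n^{o(1)}v^{1-2/\nu}.$$

*Conclusion.* Suppose $\Delta(x_0)\ge t\ge u$. Then all widths are at least $t/(2\log n)$. For some dyadic $v\ge tn^{-o(1)}$, there are $n^{1-o(1)}$ rounds with width in $[v,2v]$. This forces $\mathcal N_v\ge n^{1-o(1)}v^2$. Markov's inequality, summed over $v$, gives
$$\mathbb P(\Delta(x_0)\ge t)\le n^{-1+o(1)}t^{-1-2/\nu}+O(n^{-9}).$$
Integrating, and using $\Delta\le2M$, we get
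$$\mathbb E[\Delta(x_0);\,\Delta(x_0)\ge u]\le n^{-1+o(1)}u^{-2/\nu}=o(\tau).$$
By Lemma 1, the event $\mathcal M\cap\{\Delta(x_0)<u\}$ contributes at most
$$Cu\cdot\frac u{h^2}\Big(\frac u{h^2}+h^\alpha\Big)=C\tau n^{2\epsilon}\big(n^\epsilon h^{\nu-2}+h^\alpha\big).$$
This is $o(\tau)$ for small $\epsilon$. ∎

### F.3 Matching Bounds

Let $B\subseteq X$ be a cube of side $2h$ that contains every point of $X$ within $h$ of $x_0$. Spend $\lfloor n/\log n\rfloor$ measurements evenly on rescaled interpolation nodes in $B$, and fit a polynomial $\tilde f$ of degree $\lfloor\nu\rfloor$.

The paths lie in $C^s$ for every $s<\nu$. Outside an event of probability $O(n^{-9})$, we therefore have $M\le\log n$ and
$$\sup_B\|\nabla^j(f-\tilde f)\|\le h^{\nu-j}n^{o(1)},\qquad j=0,1,2.$$
Events of this probability contribute $o(\tau)$, and we ignore them.

Let $y$ maximize $\tilde f$ on $B$. Put $\delta=n^{-c_1}$ for a small constant $c_1>0$. Let $G$ be the event that $|y-x_0|\le h/2$ and $\tilde f$ is $\delta$-regular at $y$.

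- On $G^c$, recommend $y$.
- On $G$, spend the remaining $N\sim n$ measurements on a design attaining $V_N(y,\tilde H)$. Then take the step in case (c) of TTSS, with $\hat g$ the posterior mean of $\nabla_Jf(y)$.

Off $\mathcal M$, and when $|y-x_0|\le h/2$, Lemma 3 applies for small $c_1$ with
$$\rho=h,\qquad\eta=h^{\nu-1}n^{o(1)},\qquad\eta'=h^{\nu-2}n^{o(1)}.$$
By Lemma 1, all points with $\Delta\le u$ lie within $h/4$ of $x^*$, except with probability $O(u/h^2)$. Off $\mathcal M$ these points include $y$. Lemmas 1, 3 and 10 now give $\mathbb P(G^c)\le C\delta$. By Lemmas 3 and 9,
$$\tau^{-1}V_{N}(y,\tilde H)\mathbf 1_G\to\Gamma_\nu(f)\quad\text{in probability, for any }N\sim n.\tag{9}$$

*Upper bound.* By Lemma 9 and Gaussian tails, the step has length at most $n^{o(1)}\eta/\delta\le h$, except with probability $O(n^{-9})$. It then stays in the face and lowers $f$ by at most $n^{o(1)}\eta^2/\delta^2\le n^{-1/2}$. Also $f(y)\ge f(x_0)-n^{-1/2+o(1)}$. Hence $r_n\le\Delta(x_0)+u$, and $\mathcal M$ contributes $o(\tau)$ by Lemma 10.

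On $G^c\setminus\mathcal M$ we have $r_n\le\eta|y-x^*|\le\Psi(\eta,2\sqrt d\,h)$. By Lemma 2, this contributes at most $C\eta^2(\sqrt\delta+h^\alpha)=o(\tau)$.

By Lemma 3, the event $G\setminus\mathcal M$ contributes at most $(1+o(1))\,\mathbb E[V_N(y,\tilde H);G]+o(\tau)$. The part of this expectation on $\mathcal M$ is at most $C\tau\,\mathbb P(\mathcal M)/\delta=o(\tau)$. Off $\mathcal M$, the integrand is at most $C\tau\|H^{-1}\|$. Dominated convergence and (9) give
$$\mathbb E\,r_n\le(\mathbb E\,\Gamma_\nu+o(1))\,\tau.$$

*Lower bound.* Apply Lemma 4 with this first stage and $v=\min(V_{n'}(y,\tilde H),K\tau)\mathbf 1_G$. As shown above, its hypotheses hold on an event $E$ with $\mathbb P(E)\to1$. By (9), every sequence of algorithms satisfies
$$\liminf_n\tau^{-1}\mathbb E\,r_n\ge(1-3/K)\,\mathbb E\min(\Gamma_\nu,K).$$
Letting $K\to\infty$ completes the proof. ∎

## G Proof of Theorem 1

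We return to the squared exponential prior. Using multiples of $k(x,\cdot)$ and of $(z_1-x_1)\omega(z)$ in (1) gives
$$\sigma_t^2(x)\ge\frac c{1+t},\qquad\operatorname{Var}_t(\partial_1f(x))\ge\frac c{1+\sum_{j\le t}|x_j-x|^2}.\tag{10}$$
In the test function, $z_1$ and $x_1$ denote first coordinates.

If $Y\sim N(-a,s^2)$ with $a\ge0$, then $\mathbb EY^+\le se^{-a^2/(2s^2)}$. Consequently $s\le2$ and $\mathbb EY^+\ge n^{-2}$ imply $a\le bs$, where $b=3\sqrt{\log n}$.

First we show that TTEI measures nearly optimal points. Let $t<n$. By (10), the expected improvement at a maximizer of $\mu_t$ is at least $c/\sqrt n$. Hence
$$\max\mu_t-\mu_t(x_t^{(1)})\le b\,\sigma_t(x_t^{(1)}).$$
Let $I_t$ indicate that $x_t^{(1)}\in[-\frac34,\frac34]^d$ and $\mathbb E_tM\le n^{1/4}$. When $I_t=1$, the expected improvements of the two points $x_t^{(1)}\pm e_1/n$ over $x_t^{(1)}$ sum to at least
$$n^{-1}\mathbb E_t|\partial_1f(x_t^{(1)})|-n^{-2}\mathbb E_tM\ge cn^{-3/2}-n^{-7/4}\ge2n^{-2}.$$
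In that case $\mu_t(x_t^{(1)})-\mu_t(x_t^{(2)})\le b\big(\sigma_t(x_t^{(1)})+\sigma_t(x_t^{(2)})\big)$.

The coin flip gives $\beta\,\mathbb E\sigma_t(x_t^{(1)})\le\mathbb E\sigma_t(x_{t+1})$. Every design satisfies $\sum_{t<n}\sigma_t^2(x_{t+1})\le C(\log n)^{d+1}$ [19]. Put $S_n=\sum_{t<n}\mathcal B_t$, and recall that $\mathcal B_t=\mathbb E[\max f-\max\mu_t]$. Together these facts give
$$\mathbb E\sum_{t<n}\big[\Delta(x_t^{(1)})+I_t\Delta(x_{t+1})\big]\le CR,\qquad R:=S_n+\sqrt n\,(\log n)^{1+d/2}.\tag{11}$$

Next we convert this into a bound on distances. The support of the prior contains $-|z|^2\omega$. Together with (5), this yields an event $\mathcal A$ of probability $p_0>0$ on which
$$x^*\in[-\tfrac12,\tfrac12]^d,\qquad M\le C,\qquad\Delta(z)\ge c|z-x^*|^2\ \text{ for all }z.$$
By Doob's inequality, $\max_{t<n}\mathbb E_tM\le n^{1/4}$ with probability tending to one. On both events, $I_t=0$ implies $\Delta(x_t^{(1)})\ge c$. So $|x_{t+1}-x^*|^2$ is at most $C$ times the $t$th summand in (11), whatever the value of $I_t$. By Markov's inequality, with probability at least $p_0/2$,
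$$\mathcal A\text{ holds and }\sum_{t\le n}|x_t-x^*|^2\le CR.\tag{12}$$

Finally, suppose that (12) holds and $\Delta(\hat x)\le\epsilon/R$, where $\epsilon\le1$. Then $|\hat x-x^*|^2\le C\epsilon/R$. Since $R\ge\sqrt n$, it follows that
$$\sum_{t\le n}|x_t-\hat x|^2\le CR,\qquad|\partial_1f(\hat x)|\le C\sqrt{\epsilon/R}.$$
Given the data, $\partial_1f(\hat x)$ is normal with variance bounded below by (10). These two inequalities therefore hold together with probability at most $C\sqrt\epsilon$. Choosing $\epsilon$ so that this is at most $p_0/4$ gives $\mathcal B_n\ge c/R$.

By Jensen's inequality, $\mathcal B_t$ is nonincreasing in $t$. Thus
$$S_n\ge n\mathcal B_n\ge\frac{cn}{S_n+\sqrt n\,(\log n)^{1+d/2}},$$
which implies $S_n\ge c\sqrt n\,(\log n)^{-1-d/2}$. ∎
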